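# When Blind Policies Attain the Full-Information Optimum in Markov-Modulated Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the average-cost control of $N$ restless bandits modulated by a hidden Markov environment that runs at speed $\beta$ relative to a single bandit. As in the work of Duran and Verloop, the controller is *blind*: it has no memory, and its action is a function of the current proportions of bandits in each state. For $\beta$ proportional to $N$, they gave conditions under which an averaged Whittle index policy is asymptotically at least as good as every fixed continuous blind policy.

We ask what the best blind policy for each $N$ achieves. We assume finite state spaces, a population vector of dimension at least three, and irreducibility, rank and distinguishability conditions that hold for generic rates. We prove that once $N\ge C_\varepsilon(1+\beta)$, a deterministic blind policy comes within $\varepsilon$ of the best controller that *observes* the environment. Indexability and global attractors are not needed. The threshold has the right order, since the blind optimum converges to the value of the averaged linear program when $\beta/N\to\infty$. In a downlink example with $\beta=cN$ and $c$ small, the best blind policy has about half the cost of the best priority policy, or less. In dimension one the theorem fails.

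## 1 Introduction

Schedulers often work under conditions that they cannot see. Channel qualities in a wireless cell and demand in a data center fluctuate, and they affect many users at once. Duran and Verloop [8] modeled this by letting a Markov environment modulate the restless bandits of Whittle [18]. Their controller does not observe the environment and does not estimate it. It acts on the current proportions of bandits in the different states. We call such a policy *blind*.

The analysis in [8] fixes a continuous blind policy and lets the number of bandits and the speed of the environment grow together. The environment then averages out. Under unichain, indexability and global attractor assumptions, Whittle's index policy for the averaged rates is optimal in this limit. The authors leave open how to control the system when the environment is slow or of normal speed. They also report a numerical gain of up to 60% from observing the environment.

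One would expect this gain to be out of reach for a controller with neither observations nor memory. We show that in a large system it is not, because the position of the population vector can serve as both sensor and memory. We place thin tracks in the state space, each of which can be followed only in one state of the environment. Being on a track then reveals the environment. When the environment changes, the population leaves its track and is soon led onto a suitable new one.

Our results concern finite state spaces under Condition 3.1 below. It requires dimension at least three, and it then holds for generic rates.

- Our *main result* (Theorem 4.5) is that the best blind policy is within $\varepsilon$ of the full-information optimum whenever $N\ge C_\varepsilon(1+\beta)$. One bound covers slow, normal and fast environments, up to speeds of order $N$.
- We identify the *limiting blind optimum* (Theorem 5.2). It equals the limiting full-information optimum when $\beta=o(N)$, and the averaged value of [8] when $\beta/N\to\infty$.
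- In the scaling of [8], the averaged Whittle index policy can *fail to be asymptotically optimal among blind policies*, once these may depend on $N$ (Corollary 6.1 and Section 7.1).

The policies we construct depend on $N$ and are highly irregular, and we do not estimate $C_\varepsilon$. The results describe what blind control can achieve and do not provide a practical heuristic.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 proves the main result, and Section 5 derives the limiting costs. Section 6 returns to the averaged Whittle index policy, and Section 7 gives two examples. The lemmas are proved in the Appendix.

## 2 Related work

Without modulation, asymptotic optimality of index and priority policies under a global attractor assumption goes back to [16, 17]. Policies that avoid this assumption appear in [11, 13, 19]. Our Lemma 4.1 uses the idea of Yan [19] and of Goldsztajn and Avrachenkov [11] of splitting the population into a part aligned with a target and a remainder that is steered. We put it in Lyapunov form and let the target move. The infimal convolution in Proposition 4.2 is a standard device of nonsmooth control [5].

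For an *observed* environment, large-population results with a common signal are given in [4, 10], and Whittle indices are studied in [7]. For a *hidden* environment, the closest work is [8]. Amiri et al. [2] learn averaged indices by Q-learning. Mean-field control with a hidden common state is studied under other information structures in [3, 9].

In general partially observed problems, memoryless policies can be far from optimal [15]. Constant linear gains for jump linear systems with a hidden mode are computed in [6]. For stabilizing switched systems, Alves Lima et al. [1] show that memory is unnecessary, treating mode-dependent and mode-independent controllers separately. Serving several plants with one nonlinear feedback has a precedent in simultaneous stabilization [12]. We know of no earlier result in which memoryless feedback attains the optimal cost of a controller that observes a switching environment. To assemble our policy we use positional strategies in discounted stochastic games, as in Shapley [14].

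## 3 Model description

There are $K$ classes. Class $k$ contains $N\gamma_k$ bandits, each with $J_k<\infty$ states. The fractions $\gamma_k>0$ are fixed and sum to one, and $N$ is such that all $N\gamma_k$ are integers. Let $I$ be the set of pairs (state, class). The vector of proportions lies in
$$\mathcal B=\Big\{x\in\mathbb R_+^I:\ \sum_j x_{j,k}=\gamma_k\text{ for all }k\Big\},$$
and more precisely in $\mathcal B^N=\mathcal B\cap(\mathbb Z/N)^I$. The tangent space $E$ of $\mathcal B$ has dimension $n=\sum_k(J_k-1)$. Vectors are rows, $|\cdot|$ is the Euclidean norm, and $\circ$ and $\wedge$ denote the coordinatewise product and minimum.

At most a fraction $\alpha\in(0,1]$ of the bandits can be active. An action is a vector of active proportions
$$y\in Y(x)=\Big\{y:\ 0\le y\le x,\ \sum_i y_i\le\alpha\Big\}.$$
As in [8], fractional actions are allowed. We call $y$ *integral* if $Ny\in\mathbb Z^I$, and we write $[y]=\lfloor Ny\rfloor/N$.

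The environment $D(t)$ lives in $\mathcal Z=\{1,\dots,M\}$, with $M\ge2$. It may be the joint state of several class environments. Its generator is $\beta R$, where $\beta>0$ and $R$ is irreducible with exit rates at most one. Its stationary law is $\phi$. After time is sped up by a factor $N$, the scaling of [8] is $\beta=cN$ for a constant $c$.

In environment $d$, passive and active bandits have generators $Q_0^d$ and $Q_1^d$, which are block diagonal over the classes. Under action $y$, the population $X(t)$ jumps from $x$ to $x+(e_j-e_i)/N$ at rate
$$N\big((x_i-y_i)Q_0^d(i,j)+y_iQ_1^d(i,j)\big).$$
We denote this generator by $\mathcal L_d^y$. With $\Delta_d=Q_1^d-Q_0^d$, the drift and the cost rate are
$$F_d(x,y)=xQ_0^d+y\Delta_d,\qquad c_d(x,y)=\sum_i\big((x_i-y_i)C^d(i,0)+y_iC^d(i,1)\big).$$

A *blind policy* is a map $x\mapsto y(x)\in Y(x)$ on $\mathcal B^N$. Its cost is the long-run expected average of $c_{D(t)}$ from the worst initial state, and $V^{\rm bl}_{N,\beta}$ is the infimum of these costs. An *informed policy* may use the whole history of $(X,D)$, including $D(t)$. Its optimal cost is $V^{\rm in}_{N,\beta}\le V^{\rm bl}_{N,\beta}$.

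For $a\in[0,1]^I$, let $Q^{d,a}(i,j)=(1-a_i)Q_0^d(i,j)+a_iQ_1^d(i,j)$, so that $F_d(x,a\circ x)=xQ^{d,a}$.

**Condition 3.1**

*a) For each $d$, $Q_0^d+Q_1^d$ is irreducible on every class. Hence, for $a\in(0,1)^I$, the equation $xQ^{d,a}=0$ has a unique solution $\pi_d(a)\in\mathcal B$, and this solution is positive.*

*b) $n\ge3$, and each $\Delta_d$ has rank $n$.*

*c) For $d\ne e$, there is an $a\in(0,1)^I$ with $\pi_d(a)\ne\pi_e(a)$.*

*d) For $d\ne e$ and each positive $x\in\mathcal B$, there is a $y\in Y(x)$ for which $F_d(x,y)$ and $F_e(x,y)$ are linearly independent.*

Item b) says that actions can perturb the drift in every direction. Items c) and d) say that the environments can be told apart. Two linear maps that are pointwise parallel, one of them of rank at least two, are proportional. So, given b), item d) fails at $x$ only if $F_e(x,\cdot)$ is a constant multiple of $F_d(x,\cdot)$. In particular, for $n\ge3$, the condition holds for all positive rate arrays $(Q_0^d,Q_1^d)_{d\in\mathcal Z}$ outside a proper algebraic subset.

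We assume Condition 3.1 from now on, except in Section 7.2. The letter $C$ denotes constants that depend only on the rates, the costs, $\alpha$ and $\gamma$.

We will often use the following consequence of Dynkin's formula. Suppose that a stationary policy, blind or informed, and functions $H=(H_d)$ satisfy
$$c_d(x,y)+\mathcal L_d^yH_d(x)+\beta(RH(x))_d\le v_d\quad\text{for all }x,d,\tag{1}$$
where $y$ is the action of the policy. Then its cost is at most $\sum_d\phi_dv_d$ from every initial state. The same holds with both inequalities reversed.

## 4 Blind policies and the full-information optimum

Section 4.1 derives a regular optimality inequality for the informed problem. Section 4.2 divides the state space among $M$ players, one for each state of the environment. Section 4.3 combines their strategies into one blind policy.

Since $\pi_d(a)$ is rational in $a$, we can fix $a\in(0,\alpha/2)^I$ such that the points $\pi_d:=\pi_d(a)$ are distinct. We set
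$$u(x)=a\circ x,\qquad \mathcal B_\kappa=\{x\in\mathcal B:\ \min_ix_i\ge\kappa\}.$$

### 4.1 A regular optimality inequality

The first lemma says that a population in state $x$ can imitate a population in state $x'$ at little extra cost. The proof is in the Appendix.

**Lemma 4.1** *For every $\varepsilon>0$ there are $\Lambda\ge1$, a number $\kappa>0$ with all $\pi_d\in\mathcal B_{2\kappa}$, and a $\Lambda$-Lipschitz function $\Psi:\mathcal B^2\to\mathbb R$ with the following properties. For all $x,x'\in\mathcal B$ there are vectors $p,p'$ of norm at most $\Lambda$ such that, for all $z,z'\in\mathcal B$,*
$$\Psi(z,z')\le\Psi(x,x')+p\cdot(z-x)+p'\cdot(z'-x')+\Lambda\big(|z-x|^2+|z'-x'|^2\big).\tag{2}$$
*Moreover, for every $y'\in Y(x')$ there is a $y\in Y(x)$, equal to $u(x)$ if $x\notin\mathcal B_\kappa$, such that*
$$c_d(x,y)+p\cdot F_d(x,y)+p'\cdot F_d(x',y')\le c_d(x',y')+\varepsilon\quad\text{for all }d.\tag{3}$$

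**Proposition 4.2** *Let $\varepsilon,\Lambda,\kappa$ be as in Lemma 4.1. For all $N,\beta,R$ there are $\Lambda$-Lipschitz functions $h_d:\mathcal B\to\mathbb R$ with the following property. For every $d$ and $x\in\mathcal B$ there are $p$ with $|p|\le\Lambda$ and $y\in Y(x)$, equal to $u(x)$ if $x\notin\mathcal B_\kappa$, such that*
$$h_d(z)\le h_d(x)+p\cdot(z-x)+\Lambda|z-x|^2\quad\text{for all }z\in\mathcal B,\tag{4}$$
$$c_d(x,y)+p\cdot F_d(x,y)+\beta(Rh(x))_d\le V^{\rm in}_{N,\beta}+\varepsilon+C\Lambda/N.\tag{5}$$

**Proof:** Rates and costs are affine in $y$, so the informed problem is a finite Markov decision problem whose actions are the vertices of $Y(x)$. It is communicating, because $(X,D)$ is irreducible under $u$. A finite communicating problem has a constant optimal cost, and its optimality equation has a solution [20, Chapters 8, 9 and 11]. Thus there is an $h^0$ with
$$\min_{y'\in Y(x')}\big(c_d(x',y')+\mathcal L_d^{y'}h^0_d(x')\big)+\beta(Rh^0(x'))_d=V^{\rm in}_{N,\beta},\qquad x'\in\mathcal B^N.\tag{6}$$
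Define $h_d(x)=\min_{x'\in\mathcal B^N}\big(h^0_d(x')+\Psi(x,x')\big)$. Given $(x,d)$, let $x'$ attain this minimum, let $y'$ attain the minimum in (6), and take $p,p',y$ from Lemma 4.1. Then (4) follows from (2).

By minimality of $x'$ and (2),
$$h^0_d(z')-h^0_d(x')\ge-p'\cdot(z'-x')-\Lambda|z'-x'|^2\quad\text{for all }z'\in\mathcal B^N.$$
Hence $\mathcal L_d^{y'}h^0_d(x')\ge-p'\cdot F_d(x',y')-C\Lambda/N$. Also $h_e(x)-h_d(x)\le h^0_e(x')-h^0_d(x')$ for every $e$, so $(Rh(x))_d\le(Rh^0(x'))_d$. These two inequalities, together with (3) and (6), give (5). □

### 4.2 Dividing the state space

**Definition 4.3 (Arena)** *An arena assigns to each $x\in\mathcal B^N$ an owner in $\mathcal Z$ and a nonempty set $\mathcal A(x)\subset Y(x)$ of integral actions. In the game of player $d$, the environment is frozen at $d$. Player $d$ chooses actions from $\mathcal A(x)$ in the states it owns, and may use the whole past. In every other state, an opponent fixes an action in $\mathcal A(x)$. We write $U(t)$ for the action at time $t$.*

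The next lemma is the central step. It gives one arena in which *every* player can impose almost any action for almost all of a short time interval, whatever is done in the states of the others.

**Lemma 4.4** *Let $\varepsilon'>0$, and let $\kappa>0$ be such that all $\pi_d\in\mathcal B_{2\kappa}$. There are $\tau_0>0$ and $N_0\ge1$ such that, whenever $\tau\le\tau_0$ and $N\tau\ge N_0$, some arena has the following property. Let $d\in\mathcal Z$, $x\in\mathcal B^N$ and $y\in Y(x)$, with $y=u(x)$ if $x\notin\mathcal B_\kappa$. Against any opponent, player $d$ has a strategy such that, starting from $x$,*
$$\int_0^\infty e^{-t}\,\mathbb E|U(\tau t)-y|\,dt\le\varepsilon'.$$

The proof is in the Appendix, and we describe the idea here. Most of the space is cut into narrow bands, owned by the players in turn, where only actions close to $u$ are allowed. A player soon drifts into one of its own bands. There it can steer to the entrance of a thin track on which an action close to $y$ is allowed. The track points along the drift of that action in the player's environment. Since $n\ge3$, the tracks can be made disjoint, and such that in any other environment they are crossed almost instantly.

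### 4.3 Asymptotic optimality

**Theorem 4.5** *Assume Condition 3.1. For every $\varepsilon>0$ there is a constant $C_\varepsilon$, independent of $\beta$ and $R$, such that the following holds. If $N\ge C_\varepsilon(1+\beta)$, then some blind policy with integral actions has cost at most $V^{\rm in}_{N,\beta}+\varepsilon$ from every initial state. In particular,*
$$V^{\rm bl}_{N,\beta}-V^{\rm in}_{N,\beta}\to0\qquad\text{as }(1+\beta)/N\to0.$$

**Proof:** It suffices to prove the bound with $4\varepsilon$, for $\varepsilon<1$. Take $h$ from Proposition 4.2, with $N$ so large that $C\Lambda/N\le\varepsilon$ in (5). Put
$$\Theta_d(x)=\min\big\{\max|c|+\Lambda\max|F|,\ \ V^{\rm in}_{N,\beta}+2\varepsilon-\beta(Rh(x))_d\big\}.$$
The function $\Theta_d$ is $2\Lambda\beta$-Lipschitz. The pair $(p,y)$ attached to $(x,d)$ by Proposition 4.2 satisfies
$$c_d(x,y)+p\cdot F_d(x,y)\le\Theta_d(x).\tag{7}$$

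Take an arena from Lemma 4.4, with $\varepsilon'\le1$ and $\tau\le1/(1+\beta)$ to be chosen below. For each $d$, let $H_d$ solve
$$H_d(x)=h_d(x)+\tau\operatorname*{opt}_{y\in\mathcal A(x)}\big(c_d(x,y)-\Theta_d(x)+\mathcal L_d^yH_d(x)\big),\qquad x\in\mathcal B^N,\tag{8}$$
where opt is the minimum if $d$ owns $x$ and the maximum otherwise. To see that a solution exists, let $\bar q$ bound the total jump rate and add $\tau\bar qH_d(x)$ to both sides. This turns (8) into the fixed-point equation of a sup-norm contraction with modulus $\tau\bar q/(1+\tau\bar q)$.

Let the opponent use the maximizers in (8), and let $T_\tau$ be an independent exponential time with mean $\tau$. For every strategy of player $d$, Dynkin's formula gives
$$H_d(x)\le\mathbb E\Big[\int_0^{T_\tau}\big(c_d(X,U)-\Theta_d(X)\big)dt+h_d(X(T_\tau))\Big],\tag{9}$$
with equality if the player uses the minimizers. Under any strategy, $\mathbb E|X(t)-x|^2\le C(t^2+t/N)$. Since $N\tau\ge1$, it follows that
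$$\mathbb E|X(T_\tau)-x|^2+\mathbb E\int_0^{T_\tau}|X(t)-x|\,dt\le C\tau^2.\tag{10}$$

We claim that, for a constant $C_1\ge1$ depending only on $\Lambda$ and the bandit data,
$$-C_1\tau\le H_d(x)-h_d(x)\le C_1\tau\big(\varepsilon'+(1+\beta)\tau\big).\tag{11}$$
The lower bound follows from the equality case of (9) and from (10), because $\Theta_d$ is bounded above and $h_d$ is Lipschitz.

For the upper bound, use the strategy of Lemma 4.4 for the action $y$ in (7). We have $\mathbb E[X(T_\tau)-x]=\mathbb E\int_0^{T_\tau}F_d(X,U)\,dt$. So (4), (9) and (10) give
$$H_d(x)-h_d(x)\le\mathbb E\int_0^{T_\tau}\big(c_d(X,U)+p\cdot F_d(X,U)-\Theta_d(X)\big)dt+C\Lambda\tau^2.$$
By (7), the integrand is at most $C\Lambda\big(|U-y|+(1+\beta)|X-x|\big)$. Lemma 4.4 and (10) now give (11).

Define the blind policy by letting $y^*(x)$ be a minimizer in equation (8) *of the owner of $x$*. For every $d$,
$$c_d(x,y^*(x))-\Theta_d(x)+\mathcal L_d^{y^*(x)}H_d(x)\le\frac{H_d(x)-h_d(x)}\tau.$$
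Indeed, equality holds if $d$ owns $x$. Otherwise the right side is a maximum over $\mathcal A(x)$, and this set contains $y^*(x)$.

By (11), $|H_d-h_d|\le2C_1\tau$, so $\beta(RH)_d\le\beta(Rh)_d+4C_1\beta\tau$. Under $y^*$, the left side of (1) is therefore at most
$$V^{\rm in}_{N,\beta}+2\varepsilon+C_1\varepsilon'+5C_1(1+\beta)\tau.$$
Choose $\varepsilon'=\varepsilon/C_1$ and $\tau=\min\{\tau_0,\varepsilon/(5C_1)\}/(1+\beta)$. Then the cost is at most $V^{\rm in}_{N,\beta}+4\varepsilon$, and the requirement $N\tau\ge N_0$ has the form $N\ge C_\varepsilon(1+\beta)$. □

## 5 Limiting regimes

In this section $R$ is fixed, and constants may depend on it. Consider the linear program
$$v^{\rm obs}=\min\Big\{\sum_d\phi_dc_d(x,y_d):\ x\in\mathcal B,\ y_d\in Y(x),\ \sum_d\phi_dF_d(x,y_d)=0\Big\}.$$
It describes a fast environment that is observed. Requiring all $y_d$ to be equal gives the averaged program of [8], with value $v^{\rm av}\ge v^{\rm obs}$. For a slow environment we define
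$$v^{\rm slow}=\sum_d\phi_d\min\{c_d(x,y):\ x\in\mathcal B,\ y\in Y(x),\ F_d(x,y)=0\}.$$

**Lemma 5.1** *There is a constant $C$, and for each $\varepsilon>0$ a constant $C'_\varepsilon$, such that for all $N,N',\beta$:*

*a) $|V^{\rm in}_{N,\beta}-V^{\rm in}_{N',\beta}|\le\varepsilon+C'_\varepsilon(1/N+1/N')$.*

*b) $|V^{\rm in}_{N,\beta}-v^{\rm slow}|\le\varepsilon+C'_\varepsilon(1/N+\beta)$.*

*c) $|V^{\rm in}_{N,\beta}-v^{\rm obs}|\le\varepsilon+C'_\varepsilon(1/N+1/\beta)$.*

*d) An $L$-Lipschitz blind policy has cost at least $v^{\rm av}-C(1+L)/\beta$ from every initial state.*

*e) $|V^{\rm bl}_{N,\beta}-v^{\rm av}|\le\varepsilon+C'_\varepsilon(1/N+N/\beta)$.*

The proof is in the Appendix.

**Theorem 5.2** *Assume Condition 3.1, and let $N\to\infty$ with $\beta=\beta_N$. The blind optimum has the following limits.*

| Speed of the environment | $\lim_N V^{\rm bl}_{N,\beta}$ |
|---|---|
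| $\beta\to0$ | $v^{\rm slow}$ |
| $\beta$ fixed | $\lim_NV^{\rm in}_{N,\beta}$, which exists |
| $\beta\to\infty$ and $\beta/N\to0$ | $v^{\rm obs}$ |
| $\beta/N\to\infty$ | $v^{\rm av}$ |

*In the scaling $\beta=cN$,*
$$\lim_{c\downarrow0}\limsup_{N\to\infty}|V^{\rm bl}_{N,cN}-v^{\rm obs}|=0,\qquad\lim_{c\uparrow\infty}\limsup_{N\to\infty}|V^{\rm bl}_{N,cN}-v^{\rm av}|=0.$$

**Proof:** The two statements about $v^{\rm av}$ follow from Lemma 5.1 e). The others follow from Theorem 4.5 and Lemma 5.1 a)–c). □

Whenever $v^{\rm obs}<v^{\rm av}$, the linear dependence on $\beta$ in Theorem 4.5 therefore cannot be improved.

## 6 Averaged Whittle's index policy

A priority policy activates bandits according to a fixed order on $I$. The averaged Whittle index policy, when it is defined, is of this kind.

**Corollary 6.1** *Assume Condition 3.1, and let $0<\varepsilon<v^{\rm av}-v^{\rm obs}$. For all sufficiently small $c>0$, with $\beta=cN$, the cost $V_N$ of any priority policy satisfies*
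$$\liminf_{N\to\infty}\big(V_N-V^{\rm bl}_{N,cN}\big)\ge v^{\rm av}-v^{\rm obs}-\varepsilon>0.$$

**Proof:** On a finite state space, a priority policy is Lipschitz with a constant independent of $N$ [8, Lemma 5.1]. So Lemma 5.1 d) gives $\liminf_N V_N\ge v^{\rm av}$. Now apply Theorem 5.2. □

**Remark 6.2 (Order of limits)** This does not contradict [8], where the competing policy is fixed before $N\to\infty$. It shows that this limit does not commute with optimization over policies. For each $N$, our policy extends to a continuous feasible map on $\mathcal B$, as required in [8]. Mixing it with an arbitrarily small amount of $u$ makes the chain irreducible and changes (1) arbitrarily little. Lemma 5.1 d) shows that some irregularity is unavoidable: improving on $v^{\rm av}$ by a constant requires a Lipschitz constant at least of order $\beta$.

## 7 Examples

### 7.1 A wireless downlink

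Let a class-$k$ bandit be a queue with a buffer of size $L_k\ge1$. Arrivals occur at rate $\lambda_k^d>0$. An active queue with $j\ge1$ users has departure rate $\mu_k^ds_k(j)>0$. The net flows
$$\lambda_k^dx_{j-1,k}-\mu_k^ds_k(j)y_{j,k},\qquad 1\le j\le L_k,$$
are linear coordinates of $F_d(x,y)$. Hence Condition 3.1 holds whenever $\sum_kL_k\ge3$ and the load vectors $(\lambda_k^d/\mu_k^d)_k$ differ between environments. This covers the rates of all three examples in [8, Section 7], once the buffers are truncated.

For a concrete case, take two equally large classes and two equally likely environments. Let $L_k=2$, $\lambda_k^d=1$, $s_k\equiv1$ and $\alpha=1/4$. Let $\mu_k^d=3$ if $k=d$, and $\mu_k^d=1$ otherwise. The cost is the fraction of full queues. At a feasible point of either program, it equals one minus the departure rate. Therefore
$$v^{\rm av}\ge1-2\alpha=\tfrac12,\qquad v^{\rm obs}\ge1-3\alpha=\tfrac14.$$

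The second bound is attained. In environment $d$, activate a fraction $t$ of the nonempty class-$d$ queues. The active mass in equilibrium is continuous in $t$. It is $0$ at $t=0$ and $5/19>\alpha$ at $t=1$, so it equals $\alpha$ for some $t$.

For $\beta=cN$, every priority policy thus has limiting cost at least $1/2$, while the blind optimum is arbitrarily close to $1/4$ when $c$ is small.

### 7.2 Failure in dimension one

Take one class with states $0$ and $1$, let $\alpha=1$, and let two environments alternate at rate $\beta\ge1$.

- In environment 1, a bandit moves up at rate 3 if passive and 4 if active, and down at rate 1. The cost is the passive fraction.
- In environment 2, it moves down at rate 3 if passive and 4 if active, and up at rate 1. The cost is the active fraction.

Here $n=1$, each $\Delta_d$ has rank $n$, and items a) and c) of Condition 3.1 hold. Clearly $V^{\rm in}_{N,\beta}=0$.

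**Proposition 7.1** *In this example, $V^{\rm bl}_{N,\beta}\ge1/24-\beta/(4N)$.*

**Proof:** Fix a blind policy. Let $P(l,d)$ be the stationary probability of $l$ bandits in state 1 and environment $d$. Since $c_1+c_2=1$, the cost is at least $\sum_l\min_dP(l,d)$.

Let $J(l)$ be the net probability flux from $l$ to $l+1$ in environment 1, with $J(-1)=J(N)=0$. In environment 2 the net flux is $-J(l)$. Hence $J(l)\le4NP(l,1)$ and $J(l-1)\le4NP(l,2)$. The balance equations give $\sum_l|J(l)-J(l-1)|\le\beta$. With $\bar J=N^{-1}\sum_lJ(l)$, the cost is therefore at least $(N\bar J-\beta)/(4N)$.

Write $X=l/N$. Its drift satisfies $F_1\ge3-4X$ and $F_2\le1-4X$. Stationarity gives
$$\bar J=\mathbb E[F_1;D=1]=-\mathbb E[F_2;D=2]=\beta\big(\mathbb E[X;D=1]-\mathbb E[X;D=2]\big).$$
Thus $2\bar J\ge1-4\bar J/\beta$, so $\bar J\ge1/6$. □

## 8 Conclusions and future work

Under Condition 3.1, the lack of observations and memory costs nothing asymptotically, as long as the environment is slow compared with the total transition rate of the population. Averaging gives the optimum when the environment is much faster than this total rate.

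We have not determined the blind optimum at $\beta=cN$ for fixed $c$. The cases $n=2$, deficient rank and infinite state spaces are also not covered. It would be useful to find simple blind policies that recover part of the gain at moderate $N$.

## Appendix

### Proof of Lemma 4.1

It suffices to prove (3) with $C\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. Let $\gamma_*=\min_k\gamma_k/|I|$.

*A barrier.* For $\kappa>0$ and $v\in\mathbb R^I$, put $\hat v_i=\max(v_i,\kappa)$. Let $L_\kappa$ be a function on $\mathbb R^I$ with $\partial_iL_\kappa(v)=-1/\hat v_i$. Its gradient is bounded and Lipschitz. For $\theta\in[0,1]^I$,
$$\nabla L_\kappa(v)\cdot vQ^{d,\theta}=\sum_{i\ne j}v_iQ^{d,\theta}(i,j)\Big(\frac1{\hat v_i}-\frac1{\hat v_j}\Big)\le C.\tag{12}$$
Indeed, terms with $v_i\le0$ are nonpositive, and the others are at most $Q^{d,\theta}(i,j)(1-v_i/\hat v_j)$.

Suppose in addition that $\theta_i=a_i$ whenever $v_i>0$, and that two coordinates of $\hat v$ in the same class have ratio at least $\varrho>1$. By irreducibility, some transition $i\to j$ of $Q^{d,a}$ has $\hat v_i/\hat v_j\ge\varrho^{1/|I|}$. Then $v_i=\hat v_i>\kappa$. So, for a constant $c_0>0$,
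$$\nabla L_\kappa(v)\cdot vQ^{d,\theta}\le C-c_0\varrho^{1/|I|}.\tag{13}$$

*Definition of $\Psi$.* We will choose $A$ large and then $\kappa$ small. Put $\kappa_1=\varepsilon^2/A$ and
$$\Psi(x,x')=\min_{0\le m\le1-\varepsilon}\big(\varepsilon L_{\kappa_1}(x-mx')-Am\big)+\varepsilon L_\kappa(x).$$
Given $(x,x')$, let $m$ be a minimizer. Set
$$v=x-mx',\qquad p_1=\varepsilon\nabla L_{\kappa_1}(v),\qquad p=p_1+\varepsilon\nabla L_\kappa(x),\qquad p'=-mp_1.$$
The function $\Psi$ is Lipschitz, and keeping $m$ fixed proves (2) for a suitable $\Lambda$.

With $\hat v_i=\max(v_i,\kappa_1)$, the derivative in $m$ is $\varepsilon\sum_ix'_i/\hat v_i-A$. This gives two facts.

- If $m>0$, the derivative is nonpositive. Hence $\sum_iv_i^-\le\sum_{i:v_i<0}x_i'\le\kappa_1A/\varepsilon=\varepsilon$. The bound $\sum_iv_i^-\le\varepsilon$ is trivial if $m=0$.
- If $m<1-\varepsilon$, the derivative is nonnegative, so some $\hat v_j\le\varepsilon/A$. The coordinates of $v$ in the class $k$ of $j$ sum to at least $\varepsilon\gamma_k$. So two coordinates of $\hat v$ in that class have ratio at least $A\gamma_*$.

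*The action.* Given $y'$, let $\theta_i=a_i$ if $v_i\ge0$, and $\theta_i=y'_i/x'_i$ otherwise. Put $y=my'+\theta\circ v$. Then $0\le y\le x$, since $y_i=\theta_ix_i$ when $v_i<0$. Also $\sum_iv_i^+\le1-m+\varepsilon\le2(1-m)$, so
$$\sum_iy_i\le m\alpha+\frac\alpha2\sum_iv_i^+\le\alpha.$$
Thus $y\in Y(x)$. By linearity, $F_d(x,y)-mF_d(x',y')=vQ^{d,\theta}$. The left side of (3), minus $c_d(x',y')$, therefore equals
$$\big(c_d(x,y)-c_d(x',y')\big)+\varepsilon\nabla L_{\kappa_1}(v)\cdot vQ^{d,\theta}+\varepsilon\nabla L_\kappa(x)\cdot F_d(x,y).$$

By (12), the last two terms are at most $C\varepsilon$. If $m=1-\varepsilon$, then $\sum_i|v_i|\le3\varepsilon$, and the first term is at most $C\varepsilon$ as well. If $m<1-\varepsilon$, then (13) applies with $\varrho=A\gamma_*$. For large $A$, the second term then outweighs the first.

If $x\notin\mathcal B_\kappa$, use $y=u(x)$ instead. By (13),
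$$\varepsilon\nabla L_\kappa(x)\cdot F_d(x,u(x))\le\varepsilon\big(C-c_0(\gamma_*/\kappa)^{1/|I|}\big).$$
All other terms in (3) are bounded independently of $\kappa$. Taking $\kappa$ small completes the proof. □

### Proof of Lemma 4.4

We prove the bound $11\varepsilon$ for an arbitrary $\varepsilon<1/2$. Put $T=1+\log(1/\varepsilon)$, and let $C_F\ge1$ bound all $|F_d|$. Identify the affine hull of $\mathcal B$ isometrically with $\mathbb R^n$. Let $\Delta_d^+:E\to\mathbb R^I$ be a linear right inverse of $y\mapsto y\Delta_d$.

The constants below are chosen in the order in which they appear, and none depends on $\tau$ or $N$. The last of them is a small number $r$. We then take $\tau_0=r^4$ and a sufficiently large $N_0\ge r^{-4}$. Constants in $O(\cdot)$ do not depend on $r,\tau,N$.

**Step 1: a phase function.** Let $f_0$ be a linear function with distinct values at the points $\pi_d$. The function
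$$f_0(z)+\sum_{l=1}^n2^l\cos(2\pi z_l)$$
is not constant on any segment. Otherwise it would be constant on a whole line, and the cosines of a common nonzero frequency would have to cancel. This is impossible, since the largest of their amplitudes exceeds the sum of the others.

By periodicity and compactness, its oscillation on unit segments is bounded away from zero. Multiplying by a constant gives a function $G$, the sum of a linear function $f$ and a bounded function, with oscillation at least $3M$ on every unit segment. Let $L\ge1$ be a Lipschitz constant of $G$, and let $\Gamma=\min_{d\ne e}|f(\pi_d)-f(\pi_e)|>0$.

**Step 2: actions in general position.** We claim that there is a $\theta\in(0,1/L]$ with the following property. Let $g\in\mathcal B_{\kappa/2}$, $y\in Y(g)$ and $e\in\mathcal Z$, and let unit vectors $\xi_{d,1},\xi_{d,2}\in E$ be given for each $d$. Then there are actions $w,w'$ whose $\theta$-balls lie in $Y(g)$, with $|w-y|<\varepsilon$, such that the following holds. Writing $W_d=F_d(g,w)$ and $W'_d=F_d(g,w')$, each of the triples
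$$(W_e,\xi_{d,l},W'_d)\ \text{ for all }d,\qquad (W_e,W_d,W'_d)\ \text{ and }\ (\xi_{d,l},W_d,W'_d)\ \text{ for }d\ne e,\tag{14}$$
where $l=1,2$, has smallest singular value at least $\theta$.

Indeed, each $F_d(g,\cdot)$ is an affine map onto $E$. Together with Condition 3.1 d), this shows that the first two vectors of every triple are independent for $w$ outside a proper algebraic set. Fix such a $w$ in the interior of $Y(g)$, near $y$. Since $n\ge3$, a generic interior $w'$ puts each $W_d'$ outside the finitely many planes concerned. The same pair $(w,w')$ works for all nearby data, so compactness gives a uniform $\theta$.

For each triple in (14) and any three values in $\{0,1\}$, there is consequently a vector $\chi$ with $|\chi|\le2/\theta$ whose inner products with the triple are those values.

**Step 3: bands.** On $\mathcal B$, the drift $F_d(x,u(x))$ vanishes only at $\pi_d$. Choose $\nu_0\in(0,1]$ such that
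$$|F_d(x,u(x))|<\nu_0\quad\Longrightarrow\quad x\in\mathcal B_\kappa\ \text{ and }\ |f(x)-f(\pi_d)|<\Gamma/4.\tag{15}$$

To keep the population moving near $\pi_d$, we use a second map $u^*(x)=a^*\circ x$. By Condition 3.1 b), every point near $\pi_d$ equals $\pi_d(a')$ for some $a'$. So $f(\pi_d(\cdot))$ is a nonconstant rational function. We can therefore choose $a^*\in(0,\alpha/2)^I$ near $a$ such that
$$\rho:=\tfrac13\min_d|f(\pi_d(a^*))-f(\pi_d)|\in(0,\Gamma/4),$$
and such that $|u^*-u|\le\varepsilon$ and $|(u^*-u)\Delta_d|\le\theta\nu_0/32$ on $\mathcal B$. By compactness, there is a $\nu\in(0,\nu_0]$ with
$$\begin{aligned}|F_d(x,u(x))|&\ge\nu&&\text{if }|f(x)-f(\pi_d)|\ge\rho/2,\\ |F_d(x,u^*(x))|&\ge\nu&&\text{if }|f(x)-f(\pi_d)|\le2\rho.\end{aligned}\tag{16}$$
Choose $\delta\in(0,\varepsilon)$ such that $\delta\|\Delta_d\|\le\theta\nu/32$ for all $d$, and such that the $\delta$-balls about $u(x)$ and $u^*(x)$ lie in $Y(x)$ for all $x\in\mathcal B_{\kappa/2}$.

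Put $\eta=\varepsilon\nu$ and $\Phi(x)=G(x/(\eta\tau))$. For an integer $m$, *band $m$* is the set $\{m-\frac12\le\Phi<m+\frac12\}$. It belongs to the player $d\equiv m\pmod M$. On this band, $f(x)=m\eta\tau+O(\tau)$.

For each $d$, choose integers $m_d^\pm\equiv d\pmod M$ with $m_d^\pm\eta\tau=f(\pi_d)\pm\rho+O(\tau)$. The *bases* of band $m$ are:

- $u^*$ alone, if $m_d^-<m<m_d^+$ for some $d$;
- both $u$ and $u^*$, if $m=m_d^\pm$ for some $d$;
- $u$ alone, otherwise.

A *band action* at $x$ is an integral action in $Y(x)$ within $\delta$ of $b(x)$, for a base $b$ of the band of $x$. For example, $[b(x)]$ is a band action.

From now on, **time and distances between states are measured in units of $\tau$**. Drifts and actions are unchanged, and $\Phi$ is $(L/\eta)$-Lipschitz. Put $\sigma=\eta/(8L)$ and $t_1=\sigma/(4C_F)$. A ball of radius $\sigma$ about a point with $|\Phi-m|\le1/4$ lies in band $m$. Choose $\zeta\in(0,\sigma/8)$ with $2\zeta\|\Delta_d^+\|/t_1\le\delta/4$ for all $d$.

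**Step 4: tracks and the arena.** Take a maximal $\zeta$-separated set of grid points $g$ in $\mathcal B_{\kappa/2}$. For each $g$, take an $\varepsilon$-net of $Y(g)$, of size bounded in terms of $\varepsilon$ and $|I|$. For each $g$, each $y$ in its net, and each $e\in\mathcal Z$, apply Step 2. Use for $\xi_{d,1}$ and $\xi_{d,2}$ the directions of $F_d(g,u(g))$ and $F_d(g,u^*(g))$, with an arbitrary direction for a zero vector.

The associated *track* of player $e$ is the segment
$$S=\{q+tW_e:\ 0\le t\le T\},$$
where the *entrance* $q$ is to be chosen within $\zeta$ of $g$. The number of tracks whose grid points lie in any ball of radius $2C_FT+4$ is at most a constant $K_0$.

Choose the entrances one at a time. The new track comes within distance $s\le1$ of an earlier one only if $q$ lies within $s$ of one of at most $K_0$ parallelograms. Such points fill a fraction at most $CK_0(s/\zeta)^{n-2}$ of the available ball. Since $n\ge3$, we can fix $s\in(0,\sigma/4)$ so that this fraction is below one. All tracks can thus be placed at mutual distance at least $s$. Afterwards, discard every track for which the $s$-ball about the entrance is not contained in a band of its player.

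Now let $r$ be small. For a track $S$, let $S'$ be the part of $S$ at distance at least $r$ from $q$. The *core* is the $r^3$-neighborhood of $S$. The *sheath* is the $r^2$-neighborhood of $S'$. Their union is the *tube*. The arena is defined as follows.

- A core is owned by the player of its track. Every other state is owned by the player of its band.
- In a sheath, the allowed action is $[w']$. Outside the sheaths, the band actions are allowed.
- In a core, the action $[w]$ is allowed in addition.

These actions are feasible for small $\tau$, by the margin $\theta$ in Step 2. The part of a core outside its sheath lies within $2r$ of the entrance, and hence in a band of the same player.

**Step 5: tubes are crossed quickly.** Fix the player $d$ and the initial state $x$. In the new units, the process is
$$Z(t)=Z(0)+\int_0^tF(t')\,dt'+\mathcal M(t).$$
Here $F(t)$ is the current drift, and $\mathcal M$ is a martingale with $\mathbb E|\mathcal M(T)|^2\le CT/(N\tau)$. By Doob's inequality, for large $N_0$ the event
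$$\Omega_0=\Big\{\sup_{t\le T}|\mathcal M(t)|\le r^4\Big\}$$
has probability at least $1-\varepsilon$ under every strategy. We work on $\Omega_0$ and on $[0,T]$. In the original units, all states visited are within $O(\tau)$ of $x$. So rounding an action, or replacing the state by $x$ or by a nearby grid point, changes a drift by $O(r^4)$.

Let $m\equiv d\pmod M$ satisfy $m\le\Phi(x)<m+M$. We define a base $b$, and *regular* bands and actions, in two cases.

*Case 1: $|F_d(x,u(x))|\ge\nu_0$.* Put $b=u$. All bands and all band actions are regular.

*Case 2: $|F_d(x,u(x))|<\nu_0$.* By (15), none of $m+1,\dots,m+M-1$ equals $m_e^\pm$ for $e\ne d$. None equals $m_d^\pm$ either, because of its residue. These bands thus have a single common base $b$, which is also a base of bands $m$ and $m+M$. The regular bands are $m,\dots,m+M$. A band action is regular if it is within $\delta$ of $b$. By (16), $|F_d(x,b(x))|\ge\nu$.

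Put $\bar W=F_d(x,b(x))$. In both cases $|\bar W|\ge\nu$, and the drift $F$ of a regular action satisfies
$$|F-\bar W|\le\theta|\bar W|/8.\tag{17}$$
For every track within reach, one of its vectors $\xi_{d,1},\xi_{d,2}$ is within $O(\tau)$ of $\bar W/|\bar W|$. Call it $\xi$. If $\chi\cdot\xi=1$ and $|\chi|\le2/\theta$, then (17) gives $\chi\cdot F\ge\nu/2$.

Say that player $d$ *cruises* on an initial time interval if the path stays in regular bands, and the player uses $[w']$ in sheaths and regular band actions elsewhere. Every band action available to the opponent is then regular. We claim:
$$\text{while player }d\text{ cruises, the total time spent in tubes is }O(r).\tag{18}$$

We first record a crossing estimate. Let a set $A'$ contain the $\varrho$-neighborhood of a set $A$, where $r^2/2\le\varrho\le1$. Let $|\chi|\le2/\theta$, and let $z\mapsto\chi\cdot z$ have oscillation at most $\omega$ on $A$. Suppose that $\chi\cdot F(t)\ge\nu/2$ whenever $Z(t)\in A'$, except on a time set of measure $t_*$. Then the time spent in $A$ is
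$$O\big((\omega+r^4)/\varrho+t_*\big).\tag{19}$$

To see this, split time into $O(1/\varrho)$ intervals of length at most $\varrho/(2C_F)$. If the path visits $A$ during one of them, it stays in $A'$ throughout that interval. For two visits at times $t<t'$ in the interval,
$$\omega+O(r^4)\ge\int_t^{t'}\chi\cdot F\ge\frac\nu2(t'-t)-O(t_*'),$$
where $t'_*$ is the exceptional time in the interval. Summing over the intervals gives (19).

Consider a track of a player $e\ne d$. Its $(s/2)$-neighborhood $S^+$ meets no other tube. In $S^+$, the drift comes from a regular action or is within $O(r^4)$ of $W_d$ or $W'_d$. Apply (19) three times, using the triples (14).

1. Let $A$ be the $2r$-ball about $q$, with $A'=S^+$ and $\varrho=s/4$. Let $\chi$ have inner product 1 with $\xi$, $W_d$ and $W'_d$. Then $\omega=O(r)$ and $t_*=0$, so the time in $A$ is $O(r)$.
2. Let $A$ be the $r^3$-neighborhood of $S'$, let $A'$ be the sheath, and let $\varrho=r^2/2$. Let $\chi$ be orthogonal to $W_e$, with inner product 1 with $W_d$ and $W'_d$. Then $\omega=O(r^3)$ and $t_*=0$, so the time in $A$ is $O(r)$.
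3. The first two sets cover the core, so the time in the core is $O(r)$. Treat this time as exceptional. Let $A$ be the tube, with $A'=S^+$ and $\varrho=s/4$. Let $\chi$ be orthogonal to $W_e$, with inner product 1 with $\xi$ and $W'_d$. Then $\omega=O(r^2)$, so the time in the tube is $O(r)$.

On a track of player $d$ itself, the action $[w]$ is not used while cruising. So the third application works directly, with $t_*=0$. At most $K_0$ tracks are within reach, which proves (18).

**Step 6: the strategy.** If an instruction below cannot be carried out, the player uses arbitrary allowed actions from then on. The argument shows that this does not happen on $\Omega_0$.

If $x\notin\mathcal B_\kappa$, we are in Case 1 by (15). The player cruises until time $T$. By (18), the action is within $3\varepsilon$ of $y=u(x)$, except during a time $O(r)\le2\varepsilon$.

If $x\in\mathcal B_\kappa$, the strategy has three phases.

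*Reaching its own band.* The player cruises until the first time $t_0$ at which $\Phi\notin(m,m+M)$. We claim that $t_0\le\eta/|\bar W|\le\varepsilon$. If not, then (17) and (18) give
$$|Z(t)-Z(0)-t\bar W|\le\theta\eta/8+O(r)\qquad\text{for }t\le\eta/|\bar W|.$$
Along the straight segment, which has length $\eta$, the oscillation of $\Phi$ is at least $3M$. The values along the path differ from these by at most $L\theta/8+O(r)<1$. So the oscillation along the path exceeds $M$, a contradiction.

Jumps have size $O(r^4)$, so at time $t_0$ the value of $\Phi$ is within $1/4$ of $m$ or of $m+M$. The $\sigma$-ball about $Z(t_0)$ therefore lies in a regular band of player $d$. Let $b_1$ be a base of this band, with $b_1=b$ in Case 2.

*Reaching an entrance.* Put $z_1=Z(t_0)+t_1F_d(x,b_1(x))$. This point lies in $\mathcal B_{\kappa/2}$, so some grid point $g$ is within $\zeta$ of it. A net point within $\varepsilon$ of $y\wedge g$ gives a track of player $d$ with
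$$|w-y|\le3\varepsilon,\qquad|q-z_1|\le2\zeta.$$
Since $|q-Z(t_0)|\le\sigma/2$, this track was not discarded. The action $y_1=b_1(x)+\Delta_d^+(q-z_1)/t_1$ is within $\delta/4$ of $b_1(x)$, and it satisfies $Z(t_0)+t_1F_d(x,y_1)=q$.

Let $t_2=s/(4C_F)<t_1$. The player cruises with the band action $[y_1]$ for a time $t_1-t_2$. The path stays in the $\sigma$-ball, and by (18) it reaches a point
$$z_2=q-t_2F_d(x,y_1)+O(r).$$
Hence there is an action $y_2=y_1+O(r)$ with $z_2+t_2F_d(x,y_2)=q$.

The segment from $z_2$ to $q$ has length at most $s/4$, so it is at distance at least $s/2$ from all other tubes. It also avoids the sheath of its own track. Indeed, write $F=F_d(x,y_2)$, which satisfies (17), and take $\chi$ as in the third application above. For $t\ge0$, the distance from $q-tF$ to $S'$ is at least
$$\max\{t\nu\theta/4,\ r-tC_F\},$$
which is at least a constant times $r$.

The player now uses $[y_2]$ for a time $t_2$. As long as this action is available, the path stays within $O(r^4)$ of the segment. It therefore meets no sheath and no other tube, so the action remains available. The path ends within $O(r^4)$ of $q$.

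*Following the track.* The player uses $[w]$ until time $T$. The drift is $W_d+O(r^4)$, so the path stays within $O(r^4)$ of the track. For small $r$, it thus remains in the core, where player $d$ may use $[w]$.

The first two phases last $t_0+t_1\le2\varepsilon$. In all cases, then, on $\Omega_0$ the action is within $3\varepsilon$ of $y$ throughout $[0,T]$, except during a time $2\varepsilon$. Since $|U-y|\le2$ always, we obtain, in the original time units,
$$\int_0^\infty e^{-t}\,\mathbb E|U(\tau t)-y|\,dt\le3\varepsilon+4\varepsilon+2e^{-T}+2\,\mathbb P(\Omega_0^c)\le11\varepsilon.\qquad\square$$

### Proof of Lemma 5.1

We apply (1) with standard perturbed test functions. For $\ell=(\ell_d)$, write $\bar\ell=\sum_d\phi_d\ell_d$. Let $\mathcal D\ell$ be the solution of $R\,\mathcal D\ell=\bar\ell-\ell$ with $\phi$-mean zero. It is linear in $\ell$. Let $\Psi$ and $\Lambda$ be as in Lemma 4.1.

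a) Use the functions $h$ and the actions of Proposition 4.2 in the system with $N'$ bandits. By (4), $\mathcal L_d^yh_d\le p\cdot F_d+C\Lambda/N'$. So (5) gives
$$V^{\rm in}_{N',\beta}\le V^{\rm in}_{N,\beta}+\varepsilon+C\Lambda(1/N+1/N').$$
Now exchange $N$ and $N'$.

b) Let $(x_d,y_d)$ solve the program for the frozen environment $d$, and let $p_d$ be a Lagrange multiplier for its constraint $F_d=0$. Then $c_d+p_d\cdot F_d\ge c_d(x_d,y_d)$ for all states and actions. The test function $H_d(x)=p_d\cdot x$ gives $V^{\rm in}_{N,\beta}\ge v^{\rm slow}-C\beta$.

For the upper bound, take $H_d(x)=\Psi(x,x_d)$ and the action given by Lemma 4.1 for $y'=y_d$. The left side of (1) is then at most $c_d(x_d,y_d)+\varepsilon+C\Lambda(1/N+\beta)$.

c) By linear programming duality, there is a $p$ such that
$$\ell_d(x)=\min_{y\in Y(x)}\big(c_d(x,y)+p\cdot F_d(x,y)\big)$$
satisfies $\bar\ell(x)\ge v^{\rm obs}$ on $\mathcal B$. Each $\ell_d$ is Lipschitz, because $y\mapsto y\wedge z$ maps $Y(x)$ into $Y(z)$ and moves points by at most $|x-z|$. The test function
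$$H_d(x)=p\cdot x+(\mathcal D\ell(x))_d/\beta\tag{20}$$
makes the left side of (1) at least $v^{\rm obs}-C/\beta$ for every action.

For the upper bound, choose a feasible point $(x^*,(y_d^*))$ with $x^*$ positive and cost at most $v^{\rm obs}+\varepsilon$. It is obtained by mixing an optimal point with the equilibrium of $u$ under the averaged rates. Since $\sum_d\phi_dF_d(x^*,y_d^*)=0$, there are $\psi_d\in E$ with $(R\psi)_d=F_d(x^*,y_d^*)$. For large $\beta$, the points $x_d=x^*+\psi_d/\beta$ lie in $\mathcal B$. Smaller values of $\beta$ are covered by increasing $C'_\varepsilon$.

Take $H_d(x)=\Psi(x,x_d)$ and the action given by Lemma 4.1 for $y'=y_d^*\wedge x_d$. By (2),
$$\beta(RH(x))_d\le p'\cdot F_d(x^*,y_d^*)+C\Lambda/\beta.$$
By (2) and (3), the left side of (1) is therefore at most $c_d(x^*,y_d^*)+\varepsilon+C\Lambda(1/N+1/\beta)$. This proves c) with $2\varepsilon$, which suffices.

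d) Let $p$ be a Lagrange multiplier of the averaged program, and put $\ell_d(x)=c_d(x,y(x))+p\cdot F_d(x,y(x))$. Since the policy is blind, $\bar\ell\ge v^{\rm av}$. The function $\ell$ is $C(1+L)$-Lipschitz. So (20) makes the left side of (1) at least $v^{\rm av}-C(1+L)/\beta$.

e) Every blind policy is $2N$-Lipschitz on $\mathcal B^N$, so the lower bound follows from d). For the upper bound, let $(x^*,y^*)$ solve the averaged program. Lemma 4.1, with $x'=x^*$ and $y'=y^*$, gives a vector $p(x)$ and an action $y(x)$ that do not depend on $d$. Put
$$\ell_d(x)=c_d(x,y(x))+p(x)\cdot F_d(x,y(x)).$$
Then $|\ell_d|\le C\Lambda$, and averaging (3) over $\phi$ gives $\bar\ell\le v^{\rm av}+\varepsilon$. With $H_d(x)=\Psi(x,x^*)+(\mathcal D\ell(x))_d/\beta$, the left side of (1) is at most $v^{\rm av}+\varepsilon+C\Lambda(1/N+N/\beta)$. □
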